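# The Identity Mapping Is Special: Convergence Radius of Two-layer ReLU Networks with a General Shortcut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yuan proved that SGD learns a two-layer ReLU network with an identity mapping whenever the initial and true weights have spectral norm below a constant independent of the dimension $d$. We ask whether any well-conditioned matrix can play the role of the identity.

The landscape suggests that it can. For every such shortcut, the loss satisfies a Polyak–Łojasiewicz inequality on a spectral ball of constant radius, where the teacher is the only stationary point. Nevertheless, the answer is no. For every $\epsilon>0$ we construct positive definite shortcuts with bounded condition number, and teachers of spectral norm at most $d^{-1/2+\epsilon}$, for which gradient flow from zero leaves this ball and converges to a spurious local minimum. SGD with small steps and small noise is trapped there too. The exponent $1/2$ is optimal, and no fixed condition number attains it.

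The failure comes from a wave of error that climbs a tree of weakly correlated neurons. Its Frobenius norm shrinks while its spectral norm grows by nearly $\sqrt d$.

## 1 Introduction

Local convergence guarantees for neural networks usually require an initial error that vanishes as the network grows. The theorem of Li and Yuan [8] is a notable exception. Consider the network and loss

$$f(x,W)=\|\mathrm{ReLU}((S+W)^\top x)\|_1,\qquad \mathsf L(W)=\mathbb E_{x\sim\mathcal N(0,I)}\big[(f(x,W)-f(x,W^*))^2\big],\tag{1}$$

where $S\in\mathbb R^{d\times d}$ is a fixed *shortcut*. For $S=I$, they show that SGD finds $W^*$ if $\|W_0\|_2$ and $\|W^*\|_2$ are below an absolute constant. All $d$ neurons may therefore start at constant distance from their targets.

Is this a property of the identity, or only of its conditioning? By rotation invariance, any orthogonal $S$ works equally well. If every well-conditioned $S$ worked, the theorem would be one case of a general principle: a well-conditioned teacher attracts a spectral ball of dimension-free radius.

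In this paper, we show that this principle is false. The proof in [8] has two ingredients: the landscape is benign on a spectral ball, and the trajectory stays in that ball. The first extends to every well-conditioned shortcut. The second fails so badly that the worst-case radius drops to nearly $d^{-1/2}$, which is what a Frobenius ball of constant radius already provides.

### Related Work

**Local convergence.** After [8], the closest results are those of Zhong et al. [15] and Zhang et al. [14]. For a teacher with $k$ neurons, singular values $\sigma_1\ge\dots\ge\sigma_k$ and condition number $\kappa$, the latter prove convergence from Frobenius distance $c\sigma_k/(\kappa^3k^2\prod_i(\sigma_i/\sigma_k))$. This can be exponentially small even for bounded $\kappa$. Both papers treat finite samples, which we do not. Over-parameterized students are studied in [11, 16]. We know of no earlier result showing that the spectral radius of the basin must vanish at bounded condition number.

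**Spurious minima.** Safran and Shamir [10] showed that the loss has spurious minima, and [1, 6] describe families of them. Sandbrink et al. [12] study how the angles between teacher neurons affect learning. Zimmermann et al. [17] remove spurious minima for planar features using an input-to-output skip. Our concern is whether such minima can be reached from a vanishing distance to the teacher.

**Staying in a good region.** Ma et al. [9] show that, in several random estimation problems, gradient descent stays in a benign region without projection. Our example shows that good conditioning alone does not ensure this for ReLU networks.

**Borrowed ideas.** Amplification along a chain of stable units is known in control theory as string instability [13]. It is also classical that $L^p$ spectra depend on $p$ in spaces of exponential growth [3]. Both facts motivated our construction. We use the Hermite expansion of the loss [4] and the Hoeffding decomposition [5]. The variables $g$ and $s$ below, and the joint analysis of their decay, come from [8].

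## 2 Preliminaries

Write $A=S+W$ and $B=S+W^*$, with columns $a_i$ and $b_i$, and let $\Delta=A-B$. We regard $\mathsf L$ as a function of $A$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the Gaussian $L^2$ norm or an operator norm. Let $\bar a=a/|a|$, let $\bar A$ have columns $\bar a_i$, and let $u$ be the all-ones vector. Put $\mu=\sqrt{2/\pi}$ and

$$g=\sum_i(|b_i|-|a_i|),\qquad s=(B-A)u,\qquad \psi(a)=\frac{|\langle a,x\rangle|-\mu|a|}{\sqrt2},\qquad G=\frac12\Big\|\sum_i\big(\psi(a_i)-\psi(b_i)\big)\Big\|^2 .$$

Splitting the residual into its constant, linear and centered even parts gives

$$\mathsf L=\frac{g^2}{2\pi}+\frac{|s|^2}4+G,\qquad -\nabla \mathsf L=\frac1\pi g\bar A+\frac12su^\top-\nabla G.\tag{2}$$

Negating a student or teacher column does not change $G$.

**Lemma 2.1** (From [2, 4]). *We have $K(a,b):=\langle\psi(a),\psi(b)\rangle=\frac1\pi|a||b|F(\langle\bar a,\bar b\rangle)$, where*

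$$F(t)=\sqrt{1-t^2}+t\arcsin t-1=\frac{t^2}2+\frac{t^4}{24}+\cdots .$$

*The term of degree $j$ is the contribution of the Hermite components of degree $j$.*

**Remark.** For $\theta\in[0,\pi]$ we have $F(\cos\theta)=\frac\pi2\cos\theta-1+(\sin\theta-\theta\cos\theta)$. Near $\theta=0$, the last term is $|\bar a-\bar b|^3$ times a smooth function. Since $F$ is even, $K$ has locally Lipschitz second derivatives wherever $a,b\ne0$.

To compare two students $A,A'$, let $E=A-A'$ and let $g',s'$ belong to $A'$. The definitions give

$$Eu=s'-s,\qquad \langle\bar A,E\rangle=g'-g+\mathsf e,\qquad 0\le \mathsf e=\frac12\sum_i|a_i'||\bar a_i-\bar a_i'|^2\le\frac{2\|E\|_F^2}{\min_i|a_i'|}.\tag{3}$$

Gradient flow is $\dot W=-\nabla\mathsf L(W)$. As in [8], SGD is $W_{t+1}=W_t-\eta(\nabla\mathsf L(W_t)+\mathbf E_t)$, with conditionally centered noise satisfying $\|\mathbf E_t\|_F\le\varepsilon$.

**Definition 2.2.** *A shortcut is $\kappa$-conditioned if its singular values lie in $[1/\kappa,1]$. The convergence radius $R(\kappa,d)$ is the supremum of all $r$ such that gradient flow from $W_0$ converges to $W^*$ whenever $S$ is $\kappa$-conditioned and $\|W_0\|_2,\|W^*\|_2\le r$.*

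## 3 Main Theorem

**Theorem 3.1** (Main Theorem). *For every $\epsilon>0$ there is $\kappa$ such that $R(\kappa,d)\le d^{-1/2+\epsilon}$ for all large $d$. Conversely, for every $\kappa$ there are $c,\epsilon>0$ such that $R(\kappa,d)\ge cd^{-1/2+\epsilon}$ for all $d$.*

We split it into two more precise statements, proved in Appendices B and D.

**Theorem 3.2** (Benign landscape). *For every $\kappa$ there are $\gamma,c,\epsilon>0$ such that the following hold for every $\kappa$-conditioned $S$.*

1. *If $\|W\|_2,\|W^*\|_2\le\gamma$, then $\|\nabla\mathsf L\|_F^2\ge c\,\mathsf L\ge c^2\|W-W^*\|_F^2$. If also $g\le c$, then $\langle\nabla\mathsf L,W-W^*\rangle\ge c\|W-W^*\|_F^2$.*
2. *If $\|W_0\|_2,\|W^*\|_2\le cd^{-1/2+\epsilon}$, then gradient flow converges to $W^*$.*

**Theorem 3.3** (Escape). *For every $\epsilon>0$ there are $\kappa,c,C>0$ such that, for all large $d$, there exist a positive definite $\kappa$-conditioned $S$ and a teacher with $\|W^*\|_2\le d^{-1/2+\epsilon}$ having the following properties.*

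1. *Gradient flow from $W_0=0$ converges to a strict local minimum $W^\dagger$ with $\|W^\dagger-W^*\|_2\ge c$ and $0<\mathsf L(W^\dagger)\le C/d$.*
2. *Suppose $\varepsilon\le c$. With probability tending to one as $\eta\to0$, SGD from $W_0=0$ satisfies $\|W_t-W^*\|_2\ge c$ for all large $t$.*

*Proof for Theorem 3.1.* Combine Theorem 3.3(1) with Theorem 3.2(2). □

**Remarks.** Since $S=I+(S-I)$, the example also lies in the original model of [8]. There the initial and true weights both have spectral norm at most $1-\frac1{2\kappa}$, and they differ by at most $d^{-1/2+\epsilon}$. The failure concerns recovery of the weights. At $W^\dagger$ one neuron points backwards, and the others compensate for most of the resulting loss.

## 4 Overview of the Proofs

**General Picture.** A benign landscape controls the Frobenius norm of the error. It does not prevent error spread over many neurons from gathering on a few.

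We place pairs of neurons on a $D$-ary tree, with correlation about $\rho$ between a child and its parent. Suppose that all children of a vertex have length error $\alpha_c$. Their quadratic effect on the parent is of order $D\rho^2\alpha_c$, and they quickly cancel it by tilting. The same tilt cannot also cancel their quartic effect. Informally, the parent's length error then obeys

$$\dot\alpha_v\approx-\Big(1-\frac3\pi\Big)\alpha_v+\frac{D\rho^4}{12\pi}\alpha_c .$$

Taking $\rho$ slightly below $D^{-1/8}$ gives a gain of nearly $\sqrt D$ per level. The condition number does not depend on the number of levels.

**Technical difficulty: the shape of the wave.** Small relative errors accumulate over the $\Theta(\log d)$ levels. We therefore reduce the linearized dynamics exactly to a block tridiagonal system. An argument modeled on the local central limit theorem shows that a slow Gaussian pulse arrives at the root.

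**Technical difficulty: making the damage permanent.** The pulse eventually passes. We combine pulses from three trees into a rotating field that turns one short neuron through $180^\circ$. Since $G$ does not see the sign of a neuron, it stays reversed.

**The role of Phase I.** We carry out the construction for the flow of $G$, which has many symmetries. We then add orthonormal neurons until the trees form a small fraction of the network. The rapid decay of $g$ and $s$, which is Phase I in [8], makes the flows of $\mathsf L$ and $G$ nearly identical.

## 5 Discussions

Our shortcuts are worst-case examples, and their condition numbers are large and not explicit. We have not determined the smallest condition number at which the dimension-free radius is lost. The construction also relies on exponential growth of the graph of correlations, so banded shortcuts may still behave like the identity. Finally, we do not know whether large gradient noise destroys the wave.

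## A Flowchart of the proofs

Sections B, C and D state the lemmas and deduce the theorems. Sections E, F and G prove the respective lemmas. The dependencies are

$$\text{B.1–B.3}\Rightarrow\text{Theorem 3.2},\qquad \text{C.1–C.3, D.1}\Rightarrow\text{D.2},\qquad \text{B.1–B.3, D.2}\Rightarrow\text{Theorem 3.3}.$$

## B The Landscape Near the Teacher

Here and in Section E, constants depend only on $\kappa$.

**Lemma B.1.** *There are $\gamma,c,C>0$ such that:*

*(a) If $\|\bar A\|_2,\|\bar B\|_2\le\kappa$ and all column norms lie in $[1/\kappa,\kappa]$, then $\|\nabla^2G\|\le C$ and $\|\nabla G\|_F^2\le CG$.*

*(b) If $\bar B$ has singular values in $[1/\kappa,\kappa]$ and $\|\Delta\|_2\le\gamma\min_i|b_i|$, then $\nabla^2G\succeq cI$.*

*(c) If $B$ has singular values in $[1/\kappa,\kappa]$ and $\|\Delta\|_2\le\gamma$, then $\|\nabla G\|_2\le C\|\Delta\|_2$.*

The next lemma provides both the true minimum and the trap.

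**Lemma B.2.** *Let $B$ have singular values in $[1/\kappa,\kappa]$. There are $r,c>0$ such that, for $A^\dagger=B$,*

$$\langle\nabla\mathsf L(A),A-A^\dagger\rangle\ge c\|A-A^\dagger\|_F^2\quad\text{whenever }\|A-A^\dagger\|_F\le r.\tag{4}$$

*Let $B^-$ be $B$ with one column negated. For large $d$, (4) also holds for a point $A^\dagger$ with $\|A^\dagger-B^-\|_F\le C/\sqrt d$ and $0<\mathsf L(A^\dagger)\le C/d$.*

**Lemma B.3** (Phase I). *Let $d$ be large, and suppose that $\|\bar A\|_2\le\kappa$ along gradient flow on $[0,t]$. For $p\in\{2,F\}$, put $N_p=\|\Delta(0)\|_p+\int_0^t\|\nabla G\|_p$. Then*

$$\int_0^t|g|\le \frac{CN_F}{\sqrt d}\le CN_2,\qquad \int_0^t|s|\le \frac{CN_2}{\sqrt d}.$$

*Proof for Theorem 3.2.* Take $\gamma$ small. By Lemma B.1, $G\asymp\|\Delta\|_F^2$ and $\|\nabla G\|_F\le C\|\Delta\|_F\le C\gamma\sqrt d$. By (2) and (3),

$$\langle\nabla\mathsf L,\Delta\rangle\ge c\|\Delta\|_F^2+\tfrac12|s|^2+\tfrac1\pi(g^2-g\mathsf e),\qquad 0\le\mathsf e\le C\|\Delta\|_F^2.\tag{5}$$

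If $g\le c_1$ for a small constant $c_1$, the right side is at least $c(\|\Delta\|_F^2+|s|^2+g^2)\ge c'\|\Delta\|_F\sqrt{\mathsf L}$. This gives Part 1 in that case.

If $g>c_1$, then $d\ge c_1/(2\gamma)$ is large. Since $|\bar Au|\le C\sqrt d$,

$$\|\tfrac1\pi g\bar A+\tfrac12su^\top\|_F^2\ge\frac{dg^2}{\pi^2}+\frac{d|s|^2}4-C\sqrt d\,|g||s|\ge\frac d{20}(g^2+|s|^2).$$

For $\gamma\ll c_1$, this gives $\|\nabla\mathsf L\|_F^2\ge cd(g^2+|s|^2)\ge c'\mathsf L$, and Part 1 follows.

For Part 2, suppose $\|\Delta(0)\|_2\le c_2d^{-1/2+\epsilon}$. Lemma B.2 handles bounded $d$ if $c_2$ is small. For large $d$, while $\|\Delta\|_2\le\gamma/2$, Lemmas B.3 and B.1(c) give

$$\|\Delta(t)\|_2\le CN_2,\qquad N_2\le\|\Delta(0)\|_2+C\int_0^t\|\Delta\|_2 .$$

Thus $N_2\le e^{C_3t}\|\Delta(0)\|_2$. By (5) and Lemma B.3, $\|\Delta(t)\|_F\le c_2d^\epsilon e^{-c_3t+CN_2}$.

Choose $\epsilon$ with $\epsilon(1+C_3/c_3)\le\frac12$. Up to time $(\epsilon/c_3)\log d$ we have $N_2\le c_2$, so the restriction on $\|\Delta\|_2$ is never violated. At that time $\|\Delta\|_F\le Cc_2$, and (4) gives convergence. □

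## C The Amplifier

Fix $\nu\in(0,\frac1{100})$. We choose, in this order, a large integer $D$, a small $\tau>0$ and a small $\beta>0$. The depth $\ell$ tends to infinity last. Set

$$\rho=D^{-(1+2\nu)/8},\qquad\text{so that}\qquad\sqrt D\rho^4=D^{-\nu}.$$

Constants $c_0,C_0$ depend only on $\nu$. Constants $c,C$ may depend on $D$ and $\tau$, but not on $\beta$, $\ell$ or $d$.

**The teacher.** Take three complete $D$-ary trees of depth $\ell$, with roots $o_1,o_2,o_3$. Give the roots a common formal parent $*$, and write $\mathrm{pa}(v)$ for the parent of $v$. Choose the following, all mutually orthogonal: a plane $P$, a unit vector $p_v$ for each tree vertex $v$, and a unit vector $p'_v$ for each $v\ne o_1$. Define the orthogonal subspaces

$$\mathcal E_v=\mathrm{span}(p_v,\ p_c':c\text{ a child of }v),\qquad\mathcal E_*=P\oplus\mathrm{span}(p'_{o_2},p'_{o_3}).$$

Let $q,q_1$ be an orthonormal basis of $P$, and put $q_2=q$ and $q_3=(q+q_1)/\sqrt2$. The matrices $q_jq_j^\top$ span the symmetric matrices on $P$. Define unit vectors $y_v\in\mathcal E_{\mathrm{pa}(v)}$ by

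$$y_{o_1}=q_1,\qquad y_{o_j}=\sqrt{1-\tau^2}\,q_j+\tau p'_{o_j}\quad(j=2,3),\qquad y_v=\sqrt{1-\tau^2}\,p_{\mathrm{pa}(v)}+\tau p'_v\quad\text{otherwise}.$$

The teacher $B$ has the $n\asymp D^\ell$ columns

$$b_{v,\pm}=(p_v\pm\rho y_v)/\sqrt2,\qquad b_*=\beta q,$$

and $d-n$ *padding* columns forming an orthonormal basis of the complement of their span. Let $B^-$ be $B$ with $b_*$ negated, and write $B^+=B$.

Replacing each pair of columns by its normalized sum and difference is an orthogonal operation. It makes $B$ block diagonal, with invertible blocks $(p_v,(\rho y_c)_c)$ on $\mathcal E_v$ and $(\beta q,(\rho y_{o_j})_j)$ on $\mathcal E_*$. There are finitely many types of block. Hence **the singular values of $\bar B$ lie in $[c,C]$, and those of $B$ lie in $[c\beta,C]$.**

**Symmetric students.** A student is *symmetric* if its padding columns equal those of $B$, and its other columns are

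$$\beta a,\qquad b_{v,\pm}+\beta(\xi_v\pm\zeta_v)/\sqrt2,\qquad\text{with }a\in\mathcal E_*,\ \xi_v\in\mathcal E_v,\ \zeta_v\in\mathcal E_{\mathrm{pa}(v)}.$$

We also require $X=(\xi_v,\zeta_v)_v$ to be equivariant under the automorphisms of each tree, which act by permuting the $p_v$ and the $p_v'$. Decompose orthogonally

$$\xi_v=\alpha_vp_v+\xi'_v,\qquad\zeta_v=\omega_vy_v+\zeta_v'.$$

The *level* $X_k$ consists of $\alpha_v,\omega_v,\xi_v'$ at depth $k$ and $\zeta'_c$ at depth $k+1$. The roots' $\zeta'$ belong to $X_0$.

On each tree we use orthonormal coordinates for $X_k$, continuous in $\tau$. The first two are $D^{k/2}\alpha_v$ and $D^{k/2}\omega_v$, with basis vectors $e_1,e_2$. We call the others *primed*. With $\|X\|_\circ=\max_kD^{-k/2}|X_k|$, the block structure gives

$$\|A-B^\pm\|_2\le\beta(|a\mp q|+C\|X\|_\circ),\qquad\|A-B^\pm\|_F\le\beta(|a\mp q|+|X|).\tag{6}$$

**Linearization.** For a vertex $v$, let $U=\langle p_v,x\rangle$, $V=\langle y_v,x\rangle$ and $\chi=\mathbb 1_{|U|<\rho|V|}$. The derivative of $\psi(b_{v,+})+\psi(b_{v,-})$ in the direction $(\xi_v\pm\zeta_v)/\sqrt2$ is the centered version $\phi_v$ of

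$$(1-\chi)\big(\alpha_v|U|+\mathrm{sgn}(U)\langle\xi_v',x\rangle\big)+\chi\big(\omega_v|V|+\mathrm{sgn}(V)\langle\zeta_v',x\rangle\big).\tag{7}$$

Let $\phi_v^{\rm own}$ and $\phi_v^{\rm up}$ be its conditional expectations given the projections of $x$ on $\mathcal E_v$ and on $\mathcal E_{\mathrm{pa}(v)}$. Let $\phi_v^{\rm int}=\phi_v-\phi_v^{\rm own}-\phi_v^{\rm up}$. By independence,

$$\Big\|\sum_v\phi_v\Big\|^2=\underbrace{\sum_v\|\phi_v^{\rm int}\|^2+\sum_v\Big\|\phi_v^{\rm own}+\sum_{c:\,\mathrm{pa}(c)=v}\phi_c^{\rm up}\Big\|^2}_{=:\ \langle X,HX\rangle}+\|\Psi_*X\|^2,\qquad\Psi_*X:=\sum_j\phi^{\rm up}_{o_j}.\tag{8}$$

The symmetric operator $H$ acts separately and identically on the three trees.

**Lemma C.1.** *The flow $\dot A=-\nabla G$ preserves symmetric students. Suppose $1/C_1\le|a|\le C_1$ and $\sum_kD^{-k/2}|X_k|^2\le C_1$. For small $\beta$,*

$$\dot X=-HX-\Psi_*^*\mathcal R+O(\beta),\qquad\dot a=-\psi'(a)^*\mathcal R+O(\beta),\qquad\mathcal R=\psi(a)-\psi(q)+\Psi_*X.\tag{9}$$

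*The errors are in Euclidean norm, with constants depending only on $C_1,D,\tau$.*

For a symmetric matrix $Q$, write $[Q]=x^\top Qx-\mathrm{Tr}\,Q$.

**Lemma C.2.** *For large $D$ and small $\tau\ge0$, $H$ is block tridiagonal in the levels. Its blocks are of finitely many types and are continuous in $\tau$. Moreover, $H\succeq c_0\rho I$ and $\|\Psi_*\|\le C_0\rho$. If the roots have $\zeta'=0$, then*

$$\Big\|\Psi_*X-\mu\rho\sum_j\omega_{o_j}[q_jq_j^\top]\Big\|\le C_0\rho(\rho+\tau)|X_0|.\tag{10}$$

The next lemma is the amplification: an error of size nearly $D^{-\ell/2}$ at each leaf produces a pulse of constant height at the root.

**Lemma C.3.** *For large $D$ and $\ell$ and small $\tau$, there are $t_0\asymp\ell$, $\sigma\asymp\sqrt\ell$ and a solution $Z(t)=e^{-tH}Z(0)$ on one tree such that:*

*(a) $Z(0)$ is supported on level $\ell$, and $|Z_k(t)|\le CD^{3\nu k}$ for all $k$ and all $t\ge0$.*

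*(b) There are vectors $\mathsf v_k$, depending on $\ell$, with $|\mathsf v_k|\le CD^{3\nu k}$, such that for each fixed $k$,*

$$\sup_{t\ge0}\big|Z_k(t)-\mathsf v_ke^{-(t-t_0)^2/2\sigma^2}\big|\to0\qquad(\ell\to\infty).$$

*(c) $|\mathsf v_0|\le C_0$ and $\omega_0:=\langle\mathsf v_0,e_2\rangle\ge1$. The root has $\zeta'=0$ at all times.*

## D Flipping a Neuron

If $\Psi_*X=-[Q]$, then by (9) the short neuron approximately follows the gradient flow of

$$\mathcal F_Q(a)=\tfrac12\|\psi(a)-\psi(q)-[Q]\|^2,\qquad a\in\mathcal E_* .$$

**Lemma D.1.** *There are absolute constants $m,r_0>0$, a continuous family $Q(\theta)$ of symmetric matrices on $P$, and a Lipschitz path $a^*(\theta)$ with $|a^*|\ge2r_0$, such that:*

- *$Q=0$ outside $(0,1)$, while $a^*=q$ for $\theta\le0$ and $a^*=-q$ for $\theta\ge1$;*
- *$a^*(\theta)$ is stationary for $\mathcal F_{Q(\theta)}$, and $\nabla^2\mathcal F_{Q(\theta)}\succeq mI$ within distance $r_0$ of it.*

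**Lemma D.2.** *Let $D$ be large and $\tau>0$ small. For every $\gamma'>0$ there are $\beta,\Theta>0$ such that, for all large $\ell$, some symmetric solution $\hat A(t)$, $t\ge0$, of $\dot{\hat A}=-\nabla G(\hat A)$ satisfies:*

*(a) $\|\hat A(0)-B\|_2\le D^{(4\nu-1/2)\ell}$.*

*(b) At all times, $\|\hat A-B\|_F\le CD^{3\nu\ell}$, $\|\hat A\|_2\le C$, and all column norms are at least $r_0\beta$.*

*(c) $\|\hat A-B\|_2\le\gamma'\beta$ for $t\le t_0-\Theta\sigma$, and $\|\hat A-B^-\|_2\le\gamma'\beta$ for $t\ge t_0+\Theta\sigma$.*

*(d) $\|\hat A-B^-\|_F\le\gamma'\beta$ for $t\ge C\ell$.*

*Proof for Theorem 3.3.* Take $\nu\le\epsilon/12$, and let $\ell$ be the largest integer with $D^{(1+14\nu)\ell}\le d$. Let $\gamma$ be given by Lemma B.1(b) for $\bar B$. It does not depend on $\beta$, so we may apply Lemma D.2 with $\gamma'=\gamma/2$. In the rest of this proof, constants may also depend on $\beta$ and $\Theta$.

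The teachers $B$ and $B^-$ define the same $G$. Hence $G$ is strongly convex within spectral distance $\gamma\beta$ of either. By Lemma D.2(d), there is a time $t_1\le C\ell$ with $\|\hat A(t_1)-B^-\|_F\le e^{-c\ell}$.

Let $A(t)$ be the gradient flow of $\mathsf L$ from $\hat A(0)$, and put $E=A-\hat A$. We work on $[0,t_1]$, stopping if $\|E\|_F$ reaches $1/\ell$. Since $G(\hat A(t))\le G(\hat A(0))\le CD^{6\nu\ell}$, Lemma B.1(a) gives $\|\nabla G(A)\|_F\le CD^{3\nu\ell}$. By Lemma B.3, and because $\hat A$ differs from $B$ in only $n$ columns,

$$\int(|g|+|s|)\le\frac{C\ell D^{3\nu\ell}}{\sqrt d},\qquad|\hat g|+|\hat s|\le C\sqrt n\,D^{3\nu\ell}.$$

On the segment from $\hat A$ to $A$, we have $\nabla^2G\succeq-CI$ at all times, and $\nabla^2G\succeq0$ when $|t-t_0|\ge\Theta\sigma$. Using (3) and $-g^2+g\mathsf e\le\mathsf e^2/4$,

$$\begin{aligned}\frac12\frac d{dt}\|E\|_F^2&=-\langle\nabla G(A)-\nabla G(\hat A),E\rangle+\frac1\pi g(\hat g-g+\mathsf e)+\frac12\langle s,\hat s-s\rangle\\&\le C\big(\mathbb 1_{|t-t_0|<\Theta\sigma}+\ell^{-2}\big)\|E\|_F^2+(|g|+|s|)(|\hat g|+|\hat s|).\end{aligned}$$

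Since $\sqrt{n/d}\le CD^{-7\nu\ell}$, Gronwall's inequality gives $\|E\|_F^2\le e^{C\sqrt\ell}D^{-\nu\ell}=o(\ell^{-2})$. So we never stop early, and $\|A(t_1)-B^-\|_F\to0$. By Lemma B.2, the flow converges to a strict local minimum $A^\dagger$ with $0<\mathsf L(A^\dagger)\le C/d$ and $\|A^\dagger-B\|_2\ge\beta$.

Write $\hat A(0)=hOS$, with $h=\|\hat A(0)\|_2\asymp1$, $O$ orthogonal and $S$ positive definite. Multiplying both student and teacher by $O^\top/h$ maps trajectories to trajectories. The new student starts at $S$, which is $\kappa$-conditioned for a constant $\kappa$. By Lemma D.2(a),

$$\|W^*\|_2\le Cd^{-(1/2-4\nu)/(1+14\nu)}\le d^{-1/2+12\nu}$$

for large $d$. This proves Part 1.

Part 2 follows by the usual ODE comparison [7]. Fix $d$, and shrink the constant $r$ in (4) until the ball stays at constant spectral distance from the teacher. By Doob's inequality, the accumulated noise over $t_1/\eta$ steps is uniformly $O(\sqrt\eta)$ in probability. The gradient is Lipschitz near the trajectory, so by Gronwall's inequality SGD enters the ball with probability tending to one.

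Suppose $\varepsilon\le cr/4$, with $c$ as in (4), and let $\eta$ be small. A step starting at distance between $r/2$ and $r$ from $A^\dagger$ decreases that distance. A step starting closer cannot leave the ball. Hence SGD stays there. □

## E Proofs for Section B

### E.1 Proof for Lemma B.1

For $E$ with columns $\delta_i$, let $JE=\sum_i\psi'(a_i)\delta_i$. Fix $j$ and put $\Pi=I-\bar a_j\bar a_j^\top$. For a vector $b$, let $t=\langle\bar a_j,\bar b\rangle$ and $r_j(b)=|b|-|\Pi b|\le|b|t^2$. Differentiating Lemma 2.1 in the first argument gives

$$\pi\nabla_1K(a_j,b)=\arcsin(t)\,b-r_j(b)\bar a_j,$$

$$\pi|a_j|\nabla_1^2K(a_j,b)=\Pi\frac{bb^\top}{|b|}\Pi+r_j(b)\Big[\frac{\Pi bb^\top\Pi}{|\Pi b||b|}-\Pi\Big].\tag{11}$$

The Hessian of $G$ is $J^*J$ plus the block diagonal operator with blocks

$$\mathcal C_j=\sum_i\big(\nabla_1^2K(a_j,a_i)-\nabla_1^2K(a_j,b_i)\big).$$

We also use that the derivative of $\sum_ia_ia_i^\top/|a_i|$ in the direction $E$ is

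$$E\bar A^\top+\bar AE^\top-\bar A\,\mathrm{Diag}(\langle\bar a_i,\delta_i\rangle)\bar A^\top.\tag{12}$$

**(a)** By (12), the degree two part of $JE$ has norm at most $C\|E\|_F$. The remaining kernel is $\frac1\pi|a||b|(F(t)-t^2/2)$. Its mixed second derivative is bounded, and is $O(t^2)$ near $t=0$, so it is at most $Ct^2$ everywhere. Since $\sum_i\langle\bar a_i,\bar a_j\rangle^2\le\kappa^2$, the Schur test gives $\|J\|\le C$. Hence $\|\nabla G\|_F^2\le CG$. The bracket in (11) has norm at most one, so summing (11) gives $\|\mathcal C_j\|\le C$.

**(b)** For small $\gamma$, every matrix on the segment from $B$ to $A$ has, after column normalization, singular values in $[1/(2\kappa),2\kappa]$. Keeping only degree four,

$$24\pi\|JE\|^2\ge\Big\|\sum_i\big(4\,\mathrm{Sym}(\delta_i\otimes\bar a_i^{\otimes3})-3\langle\delta_i,\bar a_i\rangle\bar a_i^{\otimes4}\big)\Big\|_F^2.$$

Write $\delta_i=x_{ii}\bar a_i+\delta_i'$, where $\delta_i'=\sum_{j\ne i}x_{ji}\bar a_j$. Apply $\bar A^{-1}$ to all four tensor factors. The result has squared norm

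$$4\sum_i\sum_{j\ne i}x_{ji}^2+\sum_i\big(x_{ii}-3\langle\delta_i',\bar a_i\rangle\big)^2 .$$

The first sum controls $\sum_i|\delta_i'|^2$, and then the second controls $\sum_ix_{ii}^2$. Thus $J^*J\succeq cI$.

The bracket in (11) has derivative at most $C/|b|$. Also, the derivative of $r_j$ in a direction $\delta$ is at most $|t||\langle\bar a_j,\delta\rangle|+t^2|\delta|$ in absolute value. So the last term of (11) obeys the same derivative bound, up to a constant. By Cauchy–Schwarz, the sum of these bounds over the columns of $\Delta$ is at most $C\|\Delta\|_2$.

Integrating along the segment, and using (12) for the first term, gives $\|\mathcal C_j\|\le C\|\Delta\|_2/|a_j|\le C\gamma$. This proves (b).

**(c)** With $\arcsin$ applied entrywise,

$$\pi\nabla G=\Delta\arcsin(\bar A^\top\bar A)+B\big[\arcsin(\bar A^\top\bar A)-\arcsin(\bar B^\top\bar A)\big]-\bar A\,\mathrm{Diag}_j\Big(\sum_i(r_j(a_i)-r_j(b_i))\Big).$$

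The last term is $O(\|\Delta\|_2)$ by the proof of (b). So is the first, by $|\arcsin t-t|\le t^2$ and the Schur test.

The diagonal entries of the bracket are the angles between $a_j$ and $b_j$, which are $O(\|\Delta\|_2)$. Off the diagonal, the two cosines $t,t'$ are bounded away from $\pm1$, so the entry is $t-t'+O(\|\Delta\|_2(t^2+t'^2))$. The entries $t-t'$ come from $(\bar A-\bar B)^\top\bar A$, whose norm is $O(\|\Delta\|_2)$. The Schur test handles the remainder. □

### E.2 Proof for Lemma B.2

Let $b$ be the column of $B$ that is negated. The student $B^-+\frac2dbu^\top$ has $s=0$ and $G\le C/d$. By (3) and $|\overline{B^-}u|\le C\sqrt d$, it also has $|g|\le C/\sqrt d$. Its loss is therefore at most $C/d$.

Let $A^\dagger$ minimize $\mathsf L$ on a closed Frobenius ball of small constant radius about $B^-$. On this ball, $\mathsf L\ge G\ge c\|A-B^-\|_F^2$. Hence $\|A^\dagger-B^-\|_F$ and $|g^\dagger|$ are $O(d^{-1/2})$, and $A^\dagger$ is stationary. Its loss is positive, because $G=0$ forces $A=B^-$, where $s=2b\ne0$.

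For either choice of $A^\dagger$, put $E=A-A^\dagger$. Apply (3) in both orders, with remainders $\mathsf e$ and $\mathsf e'$. This gives

$$\begin{aligned}\langle\nabla\mathsf L(A)-\nabla\mathsf L(A^\dagger),E\rangle&\ge c\|E\|_F^2+\frac1\pi\Big[(g-g^\dagger)^2-(g-g^\dagger)\mathsf e-g^\dagger(\mathsf e+\mathsf e')\Big]\\&\ge\big(c-C\|E\|_F^2-C|g^\dagger|\big)\|E\|_F^2,\end{aligned}$$

which proves (4). □

### E.3 Proof for Lemma B.3

By (2),

$$\dot g=-\frac d\pi g-\frac12\langle\bar Au,s\rangle+\langle\bar A,\nabla G\rangle,\qquad\dot s=-\frac d2s-\frac1\pi g\bar Au+(\nabla G)u.$$

We have $|\bar Au|\le\kappa\sqrt d$, $|g(0)|\le\sqrt d\|\Delta(0)\|_F$ and $|s(0)|\le\sqrt d\|\Delta(0)\|_2$. Integrating the resulting inequalities for $|g|$ and $|s|$ gives

$$\sqrt d\int|g|\le CN_F+C\int|s|,\qquad\sqrt d\int|s|\le CN_2+C\int|g|.$$

Substitute the second inequality into the first, and use $N_2\le N_F\le\sqrt dN_2$. For large $d$ this bounds $\int|g|$. The second inequality then bounds $\int|s|$. □

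## F Proofs for Section C

### F.1 Proof for Lemma C.1

Consider the orthogonal map that negates one subspace $\mathcal E_v$, with $v\ne*$. It sends $b_{v,\pm}$ to $-b_{v,\mp}$ and swaps the two columns of each child. Negating a padding direction, or applying a tree automorphism, likewise permutes the teacher columns up to sign. Each such map, combined with the inverse signed permutation of student columns, is an isometry preserving $G$. Their common fixed space is therefore invariant under the flow.

Being fixed by the negations means that $a\in\mathcal E_*$, $\xi_v\in\mathcal E_v$ and $\zeta_v\in\mathcal E_{\mathrm{pa}(v)}$, and that each padding column lies on its own axis. The padding columns do not move, because the residual is centered and independent of their coordinates. This proves invariance.

The gradient may thus be computed on the space fixed by the negations. Expand $G$ there as a sum of values of $K$. Since $K$ vanishes on orthogonal pairs, each vertex interacts only with itself, its parent, its siblings and its children. The short neuron interacts only with itself and the roots.

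Now expand the gradient to first order in $\beta X$, using that $K$ is $1$-homogeneous in each argument. By (8), the leading terms are $\beta$ times those in (9). Since the second derivatives of $K$ are Lipschitz, the remainder has norm at most

$$C\beta^2\Big(1+\Big[\sum_v(|\xi_v|+|\zeta_v|)^4\Big]^{1/2}\Big)\le C\beta^2\Big(1+\sum_kD^{-k/2}|X_k|^2\Big).$$

The inequality holds because each of the $3D^k$ vertices of depth $k$ has $|\xi_v|+|\zeta_v|\le CD^{-k/2}(|X_k|+|X_{k-1}|)$, with $X_{-1}=0$. Dividing by $\beta$ gives (9). □

### F.2 Proof for Lemma C.2

**1. Structure.** By (7), $\phi_v^{\rm own}$ does not involve $\zeta_v'$, and $\phi_v^{\rm up}$ does not involve $\xi_v'$. By parity, the contributions of $(\alpha_v,\omega_v)$, $\xi'_v$ and $\zeta_v'$ to $\phi_v^{\rm int}$ are orthogonal. Thus (8) couples only adjacent levels.

The number $D^k$ of vertices cancels against the normalization of the coordinates. So the blocks do not depend on $k$ or $\ell$, except at the two ends. They are continuous in $\tau$, and it suffices to bound $H$ from below at $\tau=0$.

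At $\tau=0$, parity decouples the primed coordinates from the first two, and they do not couple different levels. On the first two coordinates of one tree, the form is

$$\sum_{k=0}^\ell\Big(\langle X_k,\Gamma X_k\rangle+\|\Phi X_k+NX_{k+1}\|^2\Big),\qquad N=\sqrt D\,\Psi,\quad X_{\ell+1}=0.\tag{13}$$

Here $\Phi$ and $\Psi$ send $(\alpha,\omega)$ to $\phi^{\rm own}$ and $\phi^{\rm up}$, viewed as functions of one standard Gaussian. The matrix $\Gamma$ is the Gram matrix of $\phi^{\rm int}$.

**2. Expansions.** In this step, $o(1)$ refers to $D\to\infty$. Modulo constants,

$$\Psi e_1=\mu e^{-\rho^2V^2/2}=\mu\Big(-\frac{\rho^2V^2}2+\frac{\rho^4V^4}8\Big)+O(\rho^6V^6),$$

$$\Psi e_2=\mu V\int_0^{\rho V}e^{-r^2/2}dr=\mu\Big(\rho V^2-\frac{\rho^3V^4}6\Big)+O(\rho^5V^6).$$

The contribution of $\zeta'$ to $\phi^{\rm up}$ is at most $\mu\rho|V||\langle\zeta',x\rangle|$. These formulas hold for every $\tau$. With $|y_{o_j}-q_j|\le2\tau$, they give $\|\Psi_*\|\le C_0\rho$ and (10).

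Let $h_2=(V^2-1)/\sqrt2$ and $h_4=(V^4-6V^2+3)/\sqrt{24}$. The expansions show that

$$\rho^{-1}\Psi e_2\to\sqrt2\mu h_2,\qquad\rho^{-4}\Psi\Big(e_1+\frac\rho2e_2\Big)\to\frac\mu{24}(V^4-3)=\frac{\mu}{\sqrt{24}}h_4+\frac{\sqrt2\mu}4h_2 .$$

Consequently $N$ has a singular value decomposition

$$N\hat e_1=\Lambda_1\hat h_4,\qquad N\hat e_2=\Lambda_2\hat h_2,\qquad\Lambda_1\sim\frac{\mu D^{-\nu}}{\sqrt{24}},\qquad\Lambda_2\sim\sqrt2\mu D^{3/8-\nu/4},\tag{14}$$

where $\hat e_i\to e_i$ and $|\hat h_j-h_j|\le o(1)(1+V^6)$. In particular, $\Lambda_2^{-1}=o(\Lambda_1)$.

Let $\varphi=|U|-\mu$. From (7), $\Phi e_1\to\varphi$, $\|\Phi e_2\|\le C_0\sqrt\rho$ and $\|\Gamma\|\le C_0\rho$. We record

$$\|\varphi\|^2=1-\frac2\pi,\qquad\langle\varphi,h_2\rangle=\frac1{\sqrt\pi},\qquad\langle\varphi,h_4\rangle=-\frac\mu{\sqrt{24}}.\tag{15}$$

**3. Lower bound.** We have $\|\phi_v^{\rm int}\|^2=\mathbb E\,\mathrm{Var}(\phi_v\mid x_{\mathcal E_v})-\|\phi_v^{\rm up}\|^2$. Substitute $U=\rho r$. For a unit perturbation in $\omega$, $\xi'$ or $\zeta'$, this equals

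$$\frac{\rho}{\sqrt{2\pi}}\int w(r)e^{-\rho^2r^2/2}\,dr-O(\rho^2),$$

where $w(r)$ is respectively $\mathrm{Var}(|V|\mathbb 1_{|V|>|r|})$, $\mathrm{Var}(\mathbb 1_{|V|>|r|})$ or $\Pr(|V|>|r|)$. In each case it is at least $c_0\rho$. For $\alpha$ it is at most $\mathbb E[U^2\chi]=O(\rho^3)$. Therefore

$$\langle X,HX\rangle\ge c_0\rho\Big(|X|^2-\sum_v\alpha_v^2\Big)-C_0\rho^3\sum_v\alpha_v^2.$$

Since $\varphi\notin\mathrm{span}(h_2,h_4)$, projecting the second term of (13) off the range of $N$ also gives

$$\langle X,HX\rangle\ge c_0\sum_v\alpha_v^2-C_0\rho\sum_v\omega_v^2.$$

Adding a small constant multiple of the second inequality to the first gives $H\succeq c_0\rho I$. □

### F.3 Proof for Lemma C.3

First take the initial condition $e_1$ at level $\ell$. The Laplace transform of the solution solves $(z+H)\tilde Z=Z(0)$. Eliminate levels starting from the leaves. That is, put $M_\ell=z+H_{\ell\ell}$, $\Sigma_\ell=e_1$, and

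$$T_k=-H_{k,k+1}M_{k+1}^{-1},\qquad M_k=z+H_{kk}+T_kH_{k+1,k},\qquad\Sigma_k=T_k\Sigma_{k+1}.$$

Then $\tilde Z_k=\mathcal G_k\Sigma_k$, where $\mathcal G_k$ is the $k$-th diagonal block of $(z+H)^{-1}$. In particular, $\mathcal G_0=M_0^{-1}$. In Steps 1–3, $o(1)$ refers to $D\to\infty$ and is uniform in $k,\ell,z$.

**1. One level, at $\tau=0$.** Only the first two coordinates matter. Put $\lambda=1-3/\pi$ and $\lambda_\ell=1-2/\pi$, and let $\lambda_k=\lambda$ for $k<\ell$. Suppose $\mathrm{Re}\,z\ge-\lambda/2$. For $1\le k\le\ell$, (13) gives

$$M_k=z+N^*N+\Gamma+\Phi^*(I-NM_{k+1}^{-1}N^*)\Phi,$$

where $M_{\ell+1}^{-1}=0$. We claim that, in the basis $\hat e_1,\hat e_2$,

$$M_k=\begin{pmatrix}(z+\lambda_k)(1+o(1))&o(1)\\o(1)&z+\Lambda_2^2+o(1)\end{pmatrix}.\tag{16}$$

This holds for $k=\ell$. For the induction we use only the weaker facts that $M=M_{k+1}$ has $|M_{11}|\ge\lambda/4$, and that $|M_{12}|$, $|M_{21}|$ and $|M_{22}-z-\Lambda_2^2|$ are at most one. Errors therefore do not accumulate. Inverting,

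$$M^{-1}=\begin{pmatrix}M_{11}^{-1}+O(\Lambda_2^{-2})&O(\Lambda_2^{-2})\\O(\Lambda_2^{-2})&(z+\Lambda_2^2)^{-1}+O(\Lambda_2^{-4})\end{pmatrix}.$$

By (14),

$$NM^{-1}N^*=\frac{\Lambda_2^2}{z+\Lambda_2^2}\hat h_2\hat h_2^*+o(1),\qquad NM^{-1}=\Lambda_1\Big(\frac{\hat h_4\hat e_1^\top}{M_{11}}+o(1)\Big).\tag{17}$$

By (15), the first entry of $M_k$ is $z+\lambda+\frac{z}{\pi(z+\Lambda_2^2)}+o(1)$. This equals $(z+\lambda)(1+o(1))$, because $|z|\le|z+\lambda|$. The other entries follow from $\Phi\hat e_2\to0$. This proves (16). Since $H_{k,k+1}=\Phi^*N$, we conclude that

$$T_k(z)=\frac{D^{-\nu}}{12\pi}\Big(\frac{e_1e_1^\top}{z+\lambda_{k+1}}+o(1)\Big).\tag{18}$$

**2. Products, and small $\tau$.** Let $|z|\le\lambda/2$. For $w\perp e_1$ with $|w|\le1$, write $T_k(e_1+w)$ as a scalar times $e_1+w'$, with $w'\perp e_1$. By (18), the map $w\mapsto w'$ is $\frac12$-Lipschitz and takes values in the ball of radius $\frac12$. Hence

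$$\Sigma_k=\Pi_k(e_1+w_k),\qquad|w_k|\le1,\qquad\Pi_k=\prod_{j=k}^{\ell-1}m_j,\qquad m_j(z)=\frac{D^{-\nu}(1+o(1))}{12\pi(z+\lambda_{j+1})}.$$

The functions $m_j$ are analytic, and real on the real axis.

Now fix $D$ and let $\tau\to0$. The matrix $M_k^{-1}$ is a block of the resolvent of a principal submatrix of $H$. By Lemma C.2, $M_k^{-1}$ and $T_k$ converge to their values at $\tau=0$, uniformly in $k,\ell$ and $\mathrm{Re}\,z\ge-c_0\rho/2$. By the contraction property, so do $w_k$ and $m_k$ on the part of this half-plane with $|z|\le\lambda/2$.

Apply Cauchy's estimates first at $\tau=0$ on the full disc, and then to the change in $\tau$ on this smaller domain. For large $D$ and small $\tau$, we obtain $m_j(0)\ge D^{-2\nu}$ and $-(\log m_j)'(0)\asymp1$. For imaginary $z$ with $|z|\le\lambda/4$, we also obtain

$$\mathrm{Re}\,(\log m_j)''(z)\asymp1,\qquad|(\log m_j)'''(z)|\le C.$$

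For imaginary $z$ with $|z|\ge\lambda/4$, we have $\lambda/|z+\lambda|<0.975$. So (18) gives $\|T_j(z)\|\le0.98\,m_j(0)$ for $j\le\ell-2$. The resolvent bound also gives $\|T_j(z)\|\le C/|z|$ for every $j$. Thus, on the imaginary axis and for $k\le\ell-3$,

$$\frac{|\Sigma_k(z)|}{\Pi_k(0)}\le\begin{cases}2e^{-c(\ell-k)|z|^2},&|z|\le\lambda/4,\\C\,(0.98)^{\ell-k}|z|^{-2},&|z|\ge\lambda/4.\end{cases}\tag{19}$$

**3. The root.** Define $\mathsf v_k=\mathcal G_k(0)\Sigma_k(0)/\Pi_0(0)$, so that $|\mathsf v_k|\le CD^{2\nu k}$. We compute $\mathsf v_0$ at $\tau=0$, in the basis $e_1,e_2$. Here

$$M_0(0)=\Gamma+\Phi^*\Phi-\Phi^*NM_1^{-1}N^*\Phi.$$

Up to $O(\rho^2)$, the matrix $\Gamma+\Phi^*\Phi$ is the covariance matrix of $(1-\chi)|U|$ and $\chi|V|$. Its second row is therefore $\rho(-\mu^2,2\mu^2)+o(\rho)$. Moreover,

$$\langle\Phi e_2,\hat h_j\rangle=\mathbb E[\chi|V|\hat h_j(U)]=\mu\rho\,(h_j(0)+o(1)),$$

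where $h_2(0)=-1/\sqrt2$ and $h_4(0)=3/\sqrt{24}$. The errors in (17) have range in $\mathrm{span}(\hat h_2,\hat h_4)$, so they contribute $o(\rho)$ when paired with $\Phi e_2$. Therefore

$$M_0(0)=\begin{pmatrix}\lambda+o(1)&O(\rho)\\-\frac\rho\pi+o(\rho)&\frac{4\rho}\pi+o(\rho)\end{pmatrix},\qquad\frac{\Sigma_0(0)}{\Pi_0(0)}=\begin{pmatrix}1\\-3\rho+o(\rho)\end{pmatrix}.$$

It follows that $\mathsf v_0\to\big(\frac1\lambda,\frac14(\frac1\lambda-3\pi)\big)$, whose second coordinate exceeds $3$. By Step 2, the bounds in (c) persist for small $\tau$. The root's $\zeta'$ is decoupled in $H$ for every $\tau$, so it stays zero.

**4. Fourier inversion.** Set $t_0=-(\log\Pi_0)'(0)\asymp\ell$ and $\sigma^2=(\log\Pi_0)''(0)\asymp\ell$. Multiply the initial condition by $\sqrt{2\pi}\,\sigma/\Pi_0(0)$. For $k\le3\ell/4$ and $t\ge0$, Fourier inversion gives

$$Z_k(t)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{iyt/\sigma}\,\frac{(\mathcal G_k\Sigma_k)(iy/\sigma)}{\Pi_0(0)}\,dy.\tag{20}$$

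By (19) and $\|\mathcal G_k\|\le C$, this is at most $C\Pi_k(0)/\Pi_0(0)\le CD^{2\nu k}$. For $k>3\ell/4$, we use $|Z(t)|\le|Z(0)|\le C\sqrt\ell D^{2\nu\ell}\le CD^{3\nu k}$. This proves (a).

Finally, fix $k$. The function $\mathcal G_k\Sigma_k/\Pi_0$ is analytic and bounded near zero, uniformly in $\ell$, and equals $\mathsf v_k$ at zero. Taylor's theorem gives

$$\frac{\Pi_0(iy/\sigma)}{\Pi_0(0)}=\exp\Big(-\frac{iyt_0}\sigma-\frac{y^2}2+O\Big(\frac{|y|^3}{\sqrt\ell}\Big)\Big).$$

So the integrand of (20) differs from $\mathsf v_ke^{iy(t-t_0)/\sigma-y^2/2}$ by a function whose norm is independent of $t$ and tends to zero for each $y$. By (19), the range $|y|\ge\lambda\sigma/4$ contributes $o(1)$, and dominated convergence applies on the rest. This proves (b). □

## G Proofs for Section D

### G.1 Proof for Lemma D.1

By (15), $\langle\psi(a),[Q]\rangle=|a|\,\bar a^\top Q\bar a/\sqrt\pi$. Thus, up to a constant,

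$$\pi\mathcal F_Q(a)=\tfrac12F(1)|a|^2-|a|\,\mathcal U_Q(\bar a),\qquad\mathcal U_Q(\bar a)=F(\langle\bar a,q\rangle)+\sqrt\pi\,\bar a^\top Q\bar a.$$

A nondegenerate local maximum of $\mathcal U_Q$ on the sphere, with positive value, gives a nondegenerate local minimum of $\mathcal F_Q$ of length $\mathcal U_Q/F(1)$. By the remark after Lemma 2.1, the points $\pm q$ are such maxima for $Q=hqq^\top$ and every $h\ge0$.

We concatenate three paths.

1. Increase $h$ from $0$ to a large absolute constant $h_0$, following the maximum $q$.
2. Take $Q=h_0n_\phi n_\phi^\top$, where $n_\phi=q\cos\phi+q_1\sin\phi$ and $0\le\phi\le\pi$. Then $\mathcal U_Q/h_0$ is a small $C^2$ perturbation of $\sqrt\pi\langle\bar a,n_\phi\rangle^2$. By the implicit function theorem, it has a unique critical point near $n_\phi$, which is a positive nondegenerate maximum and is $C^1$ in $\phi$. By uniqueness, this point runs from $q$ to $-q$.
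3. Decrease $h$ from $h_0$ to $0$, following the maximum $-q$.

Compactness gives $m$ and $r_0$. □

### G.2 Proof for Lemma D.2

**1. Producing the field.** Write $Q(\theta)=\sum_jQ_j(\theta)q_jq_j^\top$. The translates of a Gaussian span a dense subspace of $C_0(\mathbb R)$, since a finite measure annihilating all of them has zero Fourier transform. So each $Q_j$ is uniformly within $mr_0/50$ of a finite sum $\sum_ic_{ji}e^{-(\theta-\theta_i)^2/2}$. These sums do not depend on any of our parameters.

Let $\theta_{\max}=\max_i\theta_i$ and $\theta(t)=\theta_{\max}+(t-t_0)/\sigma$. On tree $j$, define

$$X^{\rm lin}(t)=-\frac1{\mu\rho\,\omega_0}\sum_ic_{ji}\,Z\big(t+(\theta_{\max}-\theta_i)\sigma\big).$$

This solves $\dot X^{\rm lin}=-HX^{\rm lin}$. By (10) and Lemma C.3, for all $t\ge0$ and large $\ell$,

$$\|\Psi_*X^{\rm lin}(t)+[Q(\theta(t))]\|\le\frac{mr_0}{10}+C_0(\rho+\tau)\le\frac{mr_0}4.\tag{21}$$

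Start the flow of $G$ from $a=q$ and $X=X^{\rm lin}(0)$. The operator $H$ has norm at most $C$ with respect to $\|\cdot\|_\circ$, and the time shifts are $O(\sqrt\ell)$. Hence $\|X^{\rm lin}(0)\|_\circ\le e^{C\sqrt\ell}D^{(3\nu-1/2)\ell}$. With (6), this proves (a).

**2. Tracking.** Let $Y=X-X^{\rm lin}$ and $\varrho=|a-a^*(\theta(t))|$. Both vanish initially, because $\theta(0)<0$ for large $\ell$. Consider the time interval on which $\varrho\le r_0$ and $|Y|\le\rho^{-1/2}$.

By Lemma C.3(a) and $6\nu<\frac12$, we have $\sum_kD^{-k/2}|X_k|^2\le C$, so (9) applies. Also $\|\Psi_*Y\|\le C_0\sqrt\rho$, and $\|\mathcal R\|\le C_0$ by (21). Since $\|\psi'\|\le1$,

$$\frac d{dt}|Y|\le-c_0\rho|Y|+C_0\rho+C\beta,\qquad\dot\varrho\le-m\varrho+\frac{mr_0}4+C_0\sqrt\rho+C\beta+\frac{C_0}\sigma.$$

With our order of parameters, these inequalities give $|Y|\le C_0<\rho^{-1/2}$ and $\varrho\le r_0/2$. The interval is therefore all of $[0,\infty)$. Together with (6) and

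$$|X^{\rm lin}(t)|\le Ce^{-c_0\rho t}D^{3\nu\ell},\tag{22}$$

this proves (b).

**3. Before and after the pulse.** When $\theta\notin(0,1)$, we have $Q=0$ and $a^*=\pm q$. Since $\psi$ is even, $\|\psi(a)-\psi(q)\|\le\varrho$. Put $\delta(t)=\|X^{\rm lin}(t)\|_\circ+\beta$. Dropping the dissipative term $-\Psi_*^*\Psi_*Y$ in (9),

$$\frac d{dt}|Y|\le-c_0\rho|Y|+C_0\rho\varrho+C\delta,\qquad\dot\varrho\le-m\varrho+C_0\rho|Y|+C\delta .$$

Because $\rho$ is small, $\mathcal V=\varrho+\rho^{-1/2}|Y|$ satisfies $\dot{\mathcal V}\le-c\mathcal V+C\delta$ at these times. Moreover, $\mathcal V(0)=0$ and $\mathcal V\le C$ always.

Let $\delta_0>0$ be arbitrary. We can choose $\beta$ small and $\Theta$ large so that, for large $\ell$, both $\theta\notin(0,1)$ and $\delta(t)\le\delta_0$ hold whenever $|t-t_0|\ge(\Theta-1)\sigma$. Indeed, Lemma C.3(a) controls all but a fixed number of levels, and Lemma C.3(b) controls the rest.

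Since $\sigma\to\infty$, it follows that $\mathcal V\le C\delta_0$ whenever $|t-t_0|\ge\Theta\sigma$. Take $\delta_0$ to be a small multiple of $\gamma'$. Then (6) gives (c), and (6) together with (22) gives (d). □
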